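\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\title{The complexity of telling good codes for error detection from bad ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Pue}{P_{\rm ue}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\eop}{\hfill$\Box$\bigskip}

\begin{document}
\maketitle

\begin{abstract}
We ask how hard it is to decide, from a parity-check matrix, whether a linear code is good for error detection on the $q$-ary symmetric channel. When the field is part of the input, this problem is PP-complete, and so are the problems of deciding whether the code is bad or proper. For binary codes, no polynomial-time algorithm separates good codes with good duals from bad codes, unless every problem in W[1] has a randomized fixed-parameter algorithm. Over every fixed field, it is NP-hard under randomized reductions to separate codes that are good up to a factor $1+\varepsilon$ from codes that are very bad.
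\end{abstract}

\section{Introduction}
On the $q$-ary symmetric channel each symbol is changed with probability $p\in[0,(q-1)/q]$, and the $q-1$ wrong values are equally likely. Let $C$ be a linear $[n,k]$ code over $GF(q)$, $0<k<n$, with redundancy $r=n-k$ and weight distribution $A_0,\ldots,A_n$. Its probability of undetected error is
\[\Pue(C,p)=\sum_{i=1}^n A_i\Bigl(\frac p{q-1}\Bigr)^i(1-p)^{n-i}.\]
Following Gancheva and Kl{\o}ve \cite{GK}, we call $C$ \emph{good} if $\Pue(C,p)\le(q^k-1)/q^n$ for all $p$, and \emph{bad} if $\Pue(C,p)\ge q^{-r}$ for some $p$. It is \emph{proper} if $\Pue(C,p)$ is non-decreasing in $p$. A proper code is good, and a good code is not bad.

It is shown in \cite{GK} that a code of minimum distance $d$ and its dual are both bad once $n$ reaches a bound $\mu(d,k)$. Sufficient conditions for being good or proper are given in \cite{DD,DN}. Can there be an efficient test that is both necessary and sufficient?

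We have not found this question in the literature. Computing the weight distribution or the minimum distance is NP-hard \cite{BMT,V}, and the difficulty of the former is the stated motivation for the criteria in \cite{DN}. This does not settle the matter, since a test for goodness need not compute either. A reduction has to produce codes that are provably good, and these must satisfy an inequality with very little slack for every $p$.

We show that, under standard complexity assumptions, no efficient test exists. Section III determines the exact complexity when the field is part of the input. Section IV treats binary codes, under an assumption from parameterized complexity. Section V proves NP-hardness, under randomized reductions, of an approximate version over every fixed field. Codes are always given by parity-check matrices.

\section{Conditions for good and bad codes}
Put $z=p/((q-1)(1-p))\in[0,1]$, and let
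\[A_C(z)=\sum_{i=0}^nA_iz^i,\qquad W(z)=\Bigl(\frac{1+(q-1)z}q\Bigr)^n,\qquad \varphi(z)=A_C(z)-q^kW(z).\]
With $w$ denoting Hamming weight, the MacWilliams identity reads
\begin{equation}\label{mw}
\varphi(z)=q^{-r}\sum_{{\bf c}\in C^\perp\setminus\{0\}}(1+(q-1)z)^{n-w({\bf c})}(1-z)^{w({\bf c})}.
\end{equation}

\begin{lemma}\label{crit}
$C$ is good if and only if $\varphi\le1-W$ on $[0,1]$, and $C^\perp$ is good if and only if $\varphi\le1-q^{-r}$ on $[0,1]$. Each of the two codes is bad if and only if $\varphi(z)\ge1$ for some $z\in(0,1)$.
\end{lemma}
Proof. The definitions and (\ref{mw}) give
\[\Pue(C,p)=q^{-r}-\frac{1-\varphi(z)}{q^nW(z)},\qquad
\Pue\Bigl(C^\perp,\frac{(q-1)(1-z)}q\Bigr)=q^{-k}\varphi(z),\]
and all the statements follow.\eop

\begin{lemma}\label{light}
If $n\ge3$ and $C$ has a non-zero word of weight at most $d$, then $\Pue(C,1/n)\ge\frac14((q-1)n)^{-d}$. If also $q^r\ge4((q-1)n)^d$, then $C$ and $C^\perp$ are bad.
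\end{lemma}
Proof. Keep only the term of this word, use $(1-1/n)^n\ge1/4$, and apply Lemma \ref{crit}.\eop

Remark 1. These facts are not new. The duality of badness is Lemma 1 of \cite{GK}, where the binary case is credited to \cite{KK}. Lemma \ref{light} is a crude form of the bound $\mu(d,k)$ for $k\gg d$.

\section{Complexity when $q$ is part of the input}
In this section the field is specified by a prime and an irreducible polynomial. The class PP contains NP and is closed under complement. It is PP-complete to decide whether a Boolean circuit $\Phi$ with $v$ inputs has $\#\Phi\le2^{v-1}$, where $\#\Phi$ is the number of accepted inputs \cite{G}.

\begin{theorem}\label{pp}
When the field is part of the input, each of the questions ``is $C$ good?'', ``is $C$ bad?'' and ``is $C$ proper?'' is PP-complete under deterministic polynomial-time many-one reductions. Hardness holds already for near-MDS codes, that is, codes with minimum distance $n-k$ and dual distance $k$.
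\end{theorem}

We first describe the codes used in the proof. Let $U\subseteq GF(q)$ have $n>r\ge2$ elements, and let $C_U$ have the parity-check columns $(1,a,\ldots,a^{r-2},a^r)^T$, $a\in U$. Let $Z$ be the number of $r$-subsets of $U$ with sum zero, and put $B=\binom nr$.

\begin{lemma}\label{nmds}
For each of the properties ``proper'', ``good'' and ``not bad'' there is an integer $Z^*=Z^*(n,r,q)$, computable in time polynomial in $n$ and $\log q$, such that $C_U$ has the property if and only if $Z\le Z^*$. Moreover,
\[\lfloor B/q\rfloor\le Z^*\le(n+1)B/(q-1).\]
\end{lemma}
Proof. The dual of $C_U$ consists of the evaluations on $U$ of the polynomials of degree at most $r$ with no term of degree $r-1$. Hence any $s$ columns have rank $\min(s,r)$, except that the zero-sum $r$-subsets have rank $r-1$.

The channel can be simulated by selecting each position with probability $y=qp/(q-1)$ and adding uniform random symbols in the selected positions. If $s$ positions of rank $\rho$ are selected, an undetected error has probability $q^{-\rho}-q^{-s}$. Therefore
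\begin{equation}\label{bern}
q^r\Pue(C_U,p)=\sum_{s=r}^n\alpha_s\binom nsy^s(1-y)^{n-s},
\end{equation}
where $\alpha_r=(q-1)Z/B$ and $\alpha_s=1-q^{r-s}$ for $s>r$.

Regard $Z\ge0$ as a real parameter in (\ref{bern}). Each of the three properties is a convex condition on $Z$. If $Z\le B/q$, then the $\alpha_s$ are non-decreasing, so (\ref{bern}) is non-decreasing in $y$ and all three properties hold. If $Z\ge(n+1)B/(q-1)$, then the term $s=r$ is at least $1$ at $y=r/n$, and all three fail. Thus $Z^*$ exists and lies in the stated range. It is found by bisection, since sign conditions for an explicit rational polynomial on an interval can be tested in polynomial time \cite{BPR}.\eop

\begin{example}
Let $q=7$, $n=4$ and $r=2$. For $U=\{0,\pm1,2\}$ we have $Z=1$, and the code is proper. For $U=\{\pm1,\pm2\}$ we have $Z=2$, and the code is bad, because (\ref{bern}) equals $201/196$ at $y=1/2$. Both are $[4,2,2]$ codes.
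\end{example}

Proof of Theorem \ref{pp}. \emph{Hardness.} Fix one of the properties in Lemma \ref{nmds}, and let $\Phi$ be a circuit with $v$ inputs. By adding unused inputs, we may assume that $v$ is large and that $\Phi$ consists of at most $v$ NAND gates. Build a circuit with $g=O(v)$ NAND gates that reads every bit of two $2v$-bit integers $X$ and $\theta$, and accepts when
\[\bigl(X<2^v\text{ and }\Phi(X)=1\bigr)\quad\text{or}\quad 2^v\le X<\theta.\]
For fixed $\theta\in[2^v,2^{2v})$ it accepts $\#\Phi+\theta-2^v$ values of $X$.

A gate with inputs $a,a'$ and output $a''$ is described by the equation $a+a'+2a''-e=2$, where $e\in\{0,1\}$ is a new unknown whose value is then unique. Add equations that fix the bits of $\theta$ and set the output to $1$. This gives a system $\Gamma{\bf x}={\bf h}$ of $s=g+2v+1$ equations in $r=4v+2g$ unknowns, with exactly $\#\Phi+\theta-2^v$ solutions in $\{0,1\}^r$. Only ${\bf h}$ depends on $\theta$. Choose a prime $\ell$ with $r<\ell\le2r$. Modulo $\ell$, the system has the same solutions in $\{0,1\}^r$, and all columns $\Gamma_i$ are non-zero.

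Let $q=\ell^{r+s}$. The field $GF(q)$ can be constructed deterministically in time polynomial in $\ell$ and $r+s$ \cite{S}. We identify its additive group with $GF(\ell)^r\times GF(\ell)^s$. Let $n$ be the least integer with $\binom nr\ge2^vq$. Since $4^r<q\le(2r)^{2r}$, we have $2r<n\le8r^3$, and minimality gives $B<2^{v+1}q$. By Lemma \ref{nmds},
\[2^v\le Z^*\le4(n+1)2^v\le2^{2v-1}.\]
The numbers $n,r,q$ do not depend on $\theta$, so we may now set $\theta=Z^*+2^{v-1}$.

Write ${\bf e}_i$ for the unit vectors and ${\bf1}$ for the all-one vector. Let $U$ consist of the $2r$ distinct elements
\[(r{\bf e}_i-{\bf1},\ x\Gamma_i-\delta_{i1}{\bf h}),\qquad 1\le i\le r,\quad x\in\{0,1\},\]
and any $n-2r$ elements with first component $-{\bf1}$. There are $\ell^s>n$ such elements to choose from.

Suppose that an $r$-subset of $U$ contains $n_i$ elements with index $i$. Coordinate $i$ of its sum is $r(n_i-1)$, so the first component vanishes exactly when all $n_i=1$. The subset then corresponds to a vector ${\bf x}\in\{0,1\}^r$, and the second component of its sum is $\Gamma{\bf x}-{\bf h}$. Hence
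\[Z=\#\Phi+Z^*-2^{v-1},\]
and $C_U$ has the property if and only if $\#\Phi\le2^{v-1}$. Since $Z>0$, the code is near-MDS.

\emph{Membership.} A GapP function is a difference of two \#P functions. These functions are closed under uniform sums of exponentially many terms and uniform products of polynomially many factors, and positivity of such a function is a PP predicate \cite{FFK}. Also, PP is closed under polynomial-time truth-table reductions \cite{FR}. It is therefore enough to obtain the answer, in polynomial time, from the signs of a polynomially long list of GapP values that is fixed in advance.

The $A_i$ are \#P functions. Hence the polynomials
\[F_1=q^n(1-W-\varphi),\qquad F_2=(1+(q-1)z)A_C'-n(q-1)(A_C-1),\qquad F_3=q^n(1-\varphi)\]
have GapP coefficients. They have degree at most $n$, with $F_1(0),F_2(0)\ge0$ and $F_3(0)>0$. The code is good if and only if $F_1\ge0$ on $[0,1]$, proper if and only if $F_2\ge0$ there, and bad if and only if $F_3$ has a root in $[0,1)$. Put
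\[G_i(x)=(1+x^2)^n\Bigl(F_i\Bigl(\frac{x^2}{1+x^2}\Bigr)+\eta\Bigr).\]
We must decide whether $G_i$ has a real root, for all small $\eta>0$ if $i=1,2$, and for $\eta=0$ if $i=3$.

By Hermite's theorem \cite{BPR}, the number of distinct real roots of a non-zero real polynomial $G$ is the signature of the coefficient matrix of
\[\frac{G(x)G'(y)-G(y)G'(x)}{x-y}.\]
This matrix is symmetric. By Descartes' rule, its signature can be read from the signs of the coefficients of its characteristic polynomial. For $G=G_i$, expanding the determinant shows that these coefficients are polynomials in $\eta$ of degree $O(n)$ with GapP coefficients. The sign for small $\eta>0$ is that of the lowest non-zero coefficient, and the sign at $\eta=0$ is that of the constant term. This gives the required list.\eop

Remark 2. The connection between the columns of $C_U$ and subset sums is from Vardy \cite{V}. That the error detection of a near-MDS code is governed by its number of minimum-weight words is due to Dodunekova, Dodunekov and Kl{\o}ve \cite{DDK}. Monotonicity of the $\alpha_s$ is a criterion from \cite{DD}. The new step in the reduction is to place the count at the threshold.

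\section{Complexity for binary codes when $k\gg d$}
The fields in Section III are exponentially large. For $q=2$ we embed a given code $K$ in a longer code, which is bad if $K$ has small minimum distance $d(K)$, and very likely good if $d(K)$ is large.

Fix $t\ge5$, and put $b=2^m-1$ and $r=tm$. Let $H_0$ be the usual $r\times b$ parity-check matrix of the primitive binary $t$-error-correcting BCH code $C_0$. For large $m$ it has rank $r$, we have $d(C_0)>2t$, and the Carlitz--Uchiyama bound gives
\begin{equation}\label{cu}
|b-2w({\bf u}H_0)|\le2t\sqrt b\qquad\text{for all }{\bf u}\ne0;
\end{equation}
see \cite[Ch.~9]{MS}. Let $K$ be a binary linear code of length $N$ with parity-check matrix $H_K$. Let $C$ be the code of length $n=Lb+N$ and redundancy $r$ with parity-check matrix
\[H=[\,T_1H_0\mid\cdots\mid T_LH_0\mid TH_K\,].\]
Here the $T_i$ are uniformly random invertible $r\times r$ matrices, $T$ is a uniformly random matrix with $r$ rows, and all are independent. Note that $C$ contains $K$, padded with zeros.

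\begin{theorem}\label{embed}
For every $t\ge5$ there are integers $\lambda$ and $m_0$, computable from $t$, such that the following holds whenever $m\ge m_0$, $2^m\ge(mN)^2$ and $L=\lambda m$.

a) If $d(K)<t$, then $C$ and $C^\perp$ are bad.

b) If $d(K)\ge2t$, then with probability at least $0.99$ both $C$ and $C^\perp$ are good.
\end{theorem}
Proof. All constants, including implied ones, are computable from $t$ alone, and $m$ is large. ``Almost surely'' means with probability tending to $1$ as $m\to\infty$, at a computable rate independent of $K$. Since $4n^{t-1}=O(m^{t-1}b^{t-1})=o(2^r)$, part a) follows from Lemma \ref{light}.

For b), put $M=2^r-1$ and $\tau=z\sqrt b$. For a binary vector ${\bf c}$ let $f({\bf c};z)=\prod_i(1+(-1)^{c_i}z)$. By (\ref{mw}),
\begin{equation}\label{S}
S(z):=\frac1M\sum_{{\bf u}\ne0}f({\bf u}H;z)=\frac{2^rA_C(z)-(1+z)^n}{M}=\frac{\varphi(z)}{1-2^{-r}}.
\end{equation}
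The main task is to show that almost surely $S\le1$ on $[0,1]$.

\smallskip\emph{Step 1: the mean.} Let $\psi(z)$ be the average of $f({\bf u}H_0;z)$ over ${\bf u}\ne0$. Since $M\psi=2^rA_{C_0}-(1+z)^b$ and $d(C_0)>2t$,
\[\psi(z)=1-2\beta(z)+\sum_{j>2t}\psi_jz^j,\qquad\text{where }\ \beta(z)=\frac1{2M}\sum_{j=1}^{2t}\binom bjz^j.\]
With $c_0=1/(4\,(2t)!)$ we have
\begin{equation}\label{beta}
\beta(z)\ge c_0b^{j-t}z^j\qquad(z\ge0,\ 1\le j\le2t),
\end{equation}
and in particular $\beta(z)\ge c_0\tau^{2t}$. For complex $z$ with $|z|=b^{-1/2}$, (\ref{cu}) gives
\[|f({\bf u}H_0;z)|\le(1+|z|^2)^{b/2}(1+|z|)^{2t\sqrt b}\le e^{2t+1}.\]
By Cauchy's estimate, all coefficients of $\psi$ satisfy
\begin{equation}\label{cauchy}
|\psi_j|\le e^{2t+1}b^{j/2}.
\end{equation}
Put $\tau_0=c_0/(2e^{2t+1})$. For $0\le\tau\le\tau_0$, the terms of degree above $2t$ contribute at most $2e^{2t+1}\tau^{2t+1}\le\beta$, so $0<\psi\le1-\beta$. In the same range $Nz\le2\tau/m\le1$, and hence
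\[A_K(z)-1\le\sum_{j\ge2t}\frac{(Nz)^j}{j!}\le(2\tau/m)^{2t}\le\beta(z).\]
For ${\bf u}\ne0$, the vectors ${\bf u}T_i$ are uniform among the non-zero vectors, and ${\bf u}TH_K$ is uniform in $K^\perp$. The average of $f$ over $K^\perp$ is $A_K$. Therefore
\begin{equation}\label{mean}
\E S=\psi^LA_K\le(1-\beta)^{L-1}\le e^{-(L-1)c_0\tau^{2t}}\qquad(0\le\tau\le\tau_0).
\end{equation}
We now fix the remaining constants:
\[\lambda=\lceil t/(c_0\tau_0^{2t})\rceil,\qquad c_1=4e^{2t+1}+1,\qquad \tau_1=\min\{\tau_0,(64c_1\lambda)^{-1/2}\}.\]
Write $z_i=\tau_i/\sqrt b$ for $i=0,1$.

\smallskip\emph{Step 2: the range $z\ge z_0$.} By (\ref{mean}), the expectation of $\sum_{{\bf u}\ne0}f({\bf u}H;z_0)$ is at most $2^{tm}e^{1-tm}$. Almost surely, then, every term is at most $1$. Each function $\ln f({\bf u}H;z)$ is concave on $[0,1)$ and vanishes at $0$. Hence every term is at most $1$ on $[z_0,1]$, and so is $S$.

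\smallskip\emph{Step 3: the range $z_1\le z\le z_0$.} By (\ref{cu}), for ${\bf u}\ne0$ and $0\le z<1$,
\begin{equation}\label{der}
\frac d{dz}\ln f({\bf u}H;z)\le n-2w({\bf u}H)\le2tL\sqrt b+N\le3tL\sqrt b.
\end{equation}
Thus $S$ grows by a factor at most $e$ when $\tau$ increases by at most $1/(3tL)$. Take a grid in $[\tau_1,\tau_0]$ with this spacing, starting at $\tau_1$. It has $O(m)$ points, and $\E S=e^{-\Omega(m)}$ at each of them by (\ref{mean}). By Markov's inequality, almost surely $S\le1/e$ at all grid points, and then $S\le1$ on $[z_1,z_0]$.

\smallskip\emph{Step 4: fluctuations of the coefficients.} Write $S-\E S=\sum_j\xi_jz^j$, and let $f_j({\bf u})$ be the coefficient of $z^j$ in $f({\bf u}H;z)$. It is a function of the independent variables ${\bf u}T_1,\ldots,{\bf u}T_L,{\bf u}T$.

Let ${\bf u},{\bf u}'$ be distinct and non-zero. Given ${\bf u}T_i$, the vector ${\bf u}'T_i$ is uniform among the other $M-1$ non-zero vectors. The corresponding conditional expectation operator fixes constants and multiplies functions of mean zero by $-1/(M-1)$. For the last variable the multiplier is $0$, because ${\bf u}T$ and ${\bf u}'T$ are independent. The tensor product of these operators has norm at most $1/(M-1)$ on functions of mean zero. Hence $|{\rm Cov}(f_j({\bf u}),f_j({\bf u}'))|\le{\rm Var}f_j({\bf u})/(M-1)$, and
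\[\E\xi_j^2\le\frac2M\,\E f_j({\bf u})^2.\]

Let $z$ be complex with $|z|=\rho=\sigma/\sqrt b$, where $0<\sigma\le1/4$. Then $|1\pm z|^2=(1+\rho^2)(1\pm x)$ for a real $x$ with $|x|\le2\rho$. From $\psi_1=-b/M$ and (\ref{cauchy}) we get $0\le\psi(x)\le1+1/L+8e^{2t+1}\sigma^2$. Also $A_K(x)\le(1+|x|)^N\le e$. Therefore
\[\E|f({\bf u}H;z)|^2=(1+\rho^2)^n\psi(x)^LA_K(x)\le e^{2+2c_1L\sigma^2}.\]
By Parseval's identity, $\rho^{2j}\E f_j({\bf u})^2$ satisfies the same bound. As $M\ge b^t$, we obtain for all $j$
\begin{equation}\label{xi}
\E|\xi_j|\le4\,b^{(j-t)/2}\sigma^{-j}e^{c_1L\sigma^2}\qquad(0<\sigma\le1/4).
\end{equation}

\smallskip\emph{Step 5: the range $z\le z_1$.} We treat the degrees above, below and equal to $t$ in turn.

For $j>t$, take $\sigma=2\tau_1$ in (\ref{xi}). Then $e^{c_1L\sigma^2}\le e^{m/16}\le b^{1/8}$, so $\sum_{j>t}|\xi_j|z_1^j$ has expectation $O(b^{1/8-t/2})$. Almost surely it is at most $\tau_1^{t+1}b^{1/4-t/2}$. By (\ref{beta}) with $j=t+1$, we then have
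\begin{equation}\label{high}
\sum_{j>t}|\xi_j|z^j\le b^{3/4}z^{t+1}\le\beta(z)/2\qquad(0\le z\le z_1).
\end{equation}

For $j<t$ we use $\xi_j=(2^r/M)(A_j-\E A_j)$, which follows from (\ref{S}). Consider a non-zero vector of weight less than $t$. Each of its non-zero blocks has non-zero syndrome under $H_0$ or $H_K$. So it lies in $C$ with probability at most $1/M$. If it meets at least two of the first $L$ blocks, this probability is at least $(1-1/M)/M$. There are at least $\binom L{t-1}b^{t-1}$ such vectors of weight $t-1$. Hence
\[\sum_{j=1}^{t-1}\E A_j=O(L^{t-1}/b)\qquad\text{and}\qquad\E A_{t-1}\ge c_2L^{t-1}/b\]
for a constant $c_2>0$. Almost surely $A_1=\cdots=A_{t-1}=0$. In that case $\xi_j\le0$ for all $j<t$, and $\xi_{t-1}\le-c_2L^{t-1}/b$.

For $j=t$, take $\sigma=L^{-1/2}$ in (\ref{xi}). This gives $\E|\xi_t|=O(L^{t/2})$. Since $t\ge5$, almost surely $|\xi_t|\le L^{t-9/4}$. Then
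\begin{align*}
\xi_tz^t&\le L^{t-5/4}z^{t-1}/b\le-\xi_{t-1}z^{t-1}&&\text{if }bz\le L,\\
\xi_tz^t&\le L^{-9/4}b^tz^{2t}\le\beta(z)/2&&\text{if }bz\ge L.
\end{align*}
In both cases $\sum_{j\le t}\xi_jz^j\le\beta(z)/2$. Together with (\ref{high}) and (\ref{mean}), this gives $S\le\E S+\beta\le1$ on $[0,z_1]$.

\smallskip\emph{Step 6: conclusion.} Almost surely $\varphi\le1-2^{-r}$ on $[0,1]$, so $C^\perp$ is good by Lemma \ref{crit}. For $z\le1/2$ this also gives $\varphi\le1-W$, since $W\le(3/4)^n\le2^{-r}$. By (\ref{der}), all non-zero words of $C^\perp$ have weight at least $0.45n+1$. For $z\ge1/2$, (\ref{mw}) therefore gives
\[\varphi(z)\le(1-z)\bigl((1-z)^{0.45}(1+z)^{0.55}\bigr)^n\le(1-z)\,0.92^n\le\frac{1-z}2\le1-W(z).\]
Hence $C$ is good as well.\eop

A problem with a parameter $d$ has a \emph{randomized fixed-parameter algorithm} if inputs of size $N$ can be decided with bounded error in time $F(d)N^{O(1)}$, with $F$ computable. It is a standard assumption that some problem in the class W[1], such as finding a $d$-clique, has no such algorithm. This assumption follows from the randomized exponential time hypothesis.

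\begin{corollary}\label{hard}
Assume that some problem in W[1] has no randomized fixed-parameter algorithm, and let $\omega\ge1$ be computable, non-decreasing and unbounded. Then no bounded-error randomized algorithm with running time $2^{r/\omega(r)}n^{O(1)}$ distinguishes the binary $[n,n-r]$ codes for which $C$ and $C^\perp$ are both good from those for which both are bad. In particular, no polynomial-time algorithm does.
\end{corollary}
Proof. Given a binary linear code $K$ of length $N$ and a parameter $d$, it is W[1]-hard under randomized reductions to distinguish $d(K)\le d$ from $d(K)>3d$; see \cite{BBE} and \cite[Theorem 1.1]{BCGR}. Instances with $d<4$ are solved by exhaustive search. Otherwise put $t=d+1$, and take the least integer $m\ge\max\{m_0,16,4\log_2N\}$ with $\omega(tm)\ge t$.

Then $2^m\ge(mN)^2$, and the two cases fall under parts a) and b) of Theorem \ref{embed}. We have $n\le F(d)N^5$ for a computable $F$. The matrix $H$ can be sampled in time $n^{O(1)}$ with negligible failure probability, and $2^{r/\omega(r)}\le2^m\le n$. The supposed algorithm would thus give a randomized fixed-parameter algorithm for a W[1]-hard problem.\eop

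Remark 3. Listing the words of $C^\perp$ decides goodness in time $2^rn^{O(1)}$. Under the assumption of Corollary \ref{hard}, the order of this exponent is optimal.

Remark 4. The proof depends on binary BCH codes being close to the Hamming bound. The same property is used for a different purpose in \cite{BBE}. We do not need to know whether $C_0$ itself is good: the random copies extend an inequality known only for $\tau\le\tau_0$ to all $z$.

\section{Nearly good codes}
If a small relative excess over $q^{-r}$ is allowed, the BCH blocks can be replaced by random columns. This gives NP-hardness over every fixed field.

\begin{theorem}\label{np}
Fix a prime power $q$ and $0<\varepsilon<1$. For $q$-ary $[n,n-r]$ codes with $r$ large, it is NP-hard under randomized reductions to distinguish
\[\max_p\Pue(C,p)\le(1+\varepsilon)q^{-r}\qquad\text{from}\qquad\max_p\Pue(C,p)\ge q^{-\varepsilon r}.\]
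\end{theorem}
Proof. The minimum distance of a $q$-ary linear code is NP-hard to approximate within any constant factor, under randomized reductions \cite{DMS}. So, with $t=\lceil6/\varepsilon\rceil d$, it is hard to distinguish $d(K)\le d$ from $d(K)\ge2t$. We may assume that the length $N$ of $K$ is large and at least $2t$.

Put $n=N^{10}$ and $V_j=\binom nj(q-1)^j$, and let $r$ be the least integer with $q^r\ge\sqrt n\,V_t$. Then
\[n^{9t/10}\le q^r\le n^{5t/4}.\]
Let $C$ have the $r\times n$ parity-check matrix $[\,R\mid TH_K\,]$, with $R$ and $T$ independent and uniformly random. Its rank is $r$ with probability $1-o(1)$. As before, we regard $K$ as a subcode of $C$. If $d(K)\le d$, then Lemma \ref{light} gives $\Pue(C,1/n)\ge n^{-2d}\ge q^{-\varepsilon r}$.

Suppose that $d(K)\ge2t$. Put $\nu_j=V_jq^{-r}$, and let $A_j'$ count the words of weight $j$ in $C\setminus K$. For $j\ge1$, the number of words of weight $j$ in $K$ is at most $(N/n)^{2t}V_j\le\varepsilon\nu_j/3$. Each vector outside $K$ lies in $C$ with probability $q^{-r}$, so $\E A_j'\le\nu_j$. Since $\sum_{j\le t}\nu_j\le2/\sqrt n$, with probability $1-o(1)$ we have $A_j'=0$ for all $j\le t$.

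For ${\bf c},{\bf c}'\notin K$, the events ${\bf c}\in C$ and ${\bf c}'\in C$ are independent unless ${\bf c}-a{\bf c}'\in K$ for some $a\ne0$. Hence
\[{\rm Var}\,A_j'\le(q-1)q^r\pi_j\nu_j^2,\]
where $\pi_j$ is the probability that two independent uniform vectors of weight $j$ differ by a word of $K$. If that word is non-zero, the two supports together cover at least $2t$ of the last $N$ positions. This gives the first of the bounds
\begin{align*}
\pi_j&\le1/V_j+(2jN/n)^{2t}\le1/V_{t+1}+n^{-3t/2}&&(t<j\le2N),\\
\pi_j&\le|K|/V_j\le q^N(2N/n)^{2N}\le n^{-3N/2}&&(2N<j\le n-2N).
\end{align*}
As $q^r/V_{t+1}=O(N/\sqrt n)$, the sum of $q^r\pi_j$ over these $j$ is $o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ we have $A_j\le(1+2\varepsilon/3)\nu_j$ for all $1\le j\le n-2N$.

Finally, for every $p\le(q-1)/q$, the channel makes more than $n-2N$ errors with probability at most $\binom n{2N}(1-1/q)^{n-2N}\le\varepsilon q^{-r}/3$. Hence
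\[\Pue(C,p)=\sum_{j\ge1}\frac{A_j}{V_j}\binom njp^j(1-p)^{n-j}\le(1+\varepsilon)q^{-r},\]
as required.\eop

Remark 5. We have not proved that deciding goodness exactly is NP-hard over a fixed field. Theorem \ref{pp} needs a growing field, Corollary \ref{hard} needs the assumption on W[1], and Theorem \ref{np} allows the factor $1+\varepsilon$.

\end{document}
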